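# Uniform Nyström Landmarks Are Rate-Optimal Above √n, in Every Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

The Nyström mean embedding of Chatalic, Schreuder, Rudi and Rosasco compresses $n$ data points by drawing landmarks uniformly and optimizing their weights. We bound what can be gained by selecting the landmarks from the data in any other way. The results hold for every bounded feature map into a normed space. If some rule attains accuracy $O(n^{-1/2})$ on all datasets with $O(n^a)$ landmarks, $a\neq1/2$, then uniform sampling attains it with $O(n^{\max(a,1/2)})$ landmarks, even with positive and almost equal weights. On each individual dataset, uniform sampling also matches hereditary discrepancy, the guarantee behind halving algorithms, up to one logarithm. This logarithm is necessary: for the Gaussian kernel in the supremum norm, the worst-case error of $m$ uniform landmarks has order exactly $\log(m)/m$.

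## 1. Introduction

A probability distribution can be summarized by the mean of a feature map, and many distances between distributions are distances between such means. The empirical mean involves the whole dataset, so it is often replaced by a weighted sum over a few data points, called landmarks.

Chatalic et al. (2022) draw the landmarks uniformly and optimize only the weights. For Hilbert-valued features with a controlled effective dimension, they preserve the $n^{-1/2}$ rate with as few as $\sqrt n\log n$ landmarks. They ask whether other sampling strategies improve on this. One might expect large gains, since uniform sampling never looks at the features.

We prove a lower bound on the worst-case error of *every* selection rule in terms of the error of uniform sampling. It needs no inner product and no spectral assumption.

- The error of $m$ uniform landmarks is at most the average of the optimal errors with $0,\dots,m-1$ landmarks, times a factor $O(\log\log m)$. The factor is bounded for every polynomial rate other than $1/m$. Hence selection cannot improve a polynomial rate that requires more than $\sqrt n$ landmarks.
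- On every dataset, the error is at most of order $D\log(m)/m$, where $D$ bounds the features and their hereditary discrepancy on the landmarks.
- Examples show that the average cannot be replaced by anything of smaller order, and that the logarithm cannot be removed.

Section 2 states the problem and reviews earlier work, and Section 3 defines the estimator. The main results are in Section 4, followed by applications in Section 5 and an extremal example in Section 6. Section 7 lists what remains open.

## 2. Mean embeddings compression

Let $\phi$ map a set $\mathcal X$ into a real normed space $(\mathcal B,\|\cdot\|)$. A dataset is a finite list $X=(X_1,\dots,X_n)$ of points of $\mathcal X$, with repetitions allowed. Its mean embedding is
$$\hat\mu:=\frac1n\sum_{i=1}^n\phi(X_i).$$
For a random sample, the total error is at most the sampling error of $\hat\mu$ plus the error made in compressing it. Only the second term depends on the landmarks, so we treat $X$ as deterministic.

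**Integral probability metrics** If $\mathcal B$ is a reproducing kernel Hilbert space and $\phi$ its canonical feature map, the distance between embeddings is the maximum mean discrepancy. Any uniformly bounded class $\mathcal F$ of test functions is covered by taking $\phi(x)=(g(x))_{g\in\mathcal F}$ with the supremum norm.

### 2.1. Problem

The best guarantee available with $k$ landmarks is
$$\mathrm{Opt}_k:=\sup_X\ \min_{|S|\le k}\ \operatorname{dist}\big(\hat\mu,\operatorname{span}\{\phi(X_i):i\in S\}\big).\tag{1}$$
This allows unlimited computation and arbitrary real weights. It bounds from below the worst-case error of leverage score sampling, determinantal sampling, greedy selection and thinning. We ask how much smaller it can be than the error of uniform sampling, for the same feature map.

### 2.2. Related work

In Hilbert spaces, Chatalic et al. (2023) obtain faster rates with leverage scores, under spectral assumptions on the kernel and the distribution. Hayakawa (2026) approximates the mean of a bounded $d$-dimensional Euclidean vector within $O(d/m)$ by a convex combination of $m$ independent copies. Neumayer et al. (2026) study positive rules on random nodes through quadrature and $L_1$ discretization on finite-dimensional function spaces. Krieg and Sonnleitner (2024) show that uniformly distributed points are rate-optimal for several Sobolev problems. These results depend on a spectrum, a dimension or a particular geometry.

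Outside Hilbert spaces, the standard construction halves the dataset repeatedly with low-discrepancy colorings (Matoušek 1995; Karnin and Liberty 2019; Tai 2022). Dadush et al. (2018) study hereditary discrepancy in general norms. The closest results in spirit concern axis-parallel boxes: a random sample acquires polylogarithmic discrepancy once a small fraction of its points is discarded or moved (Dwivedi et al. 2019; Smirnov and Vershynin 2025, 2026). We obtain an offline counterpart for reweighting that holds for every class, with the optimal general overhead.

The quantities $\tau_k$ below are a form of the fat-shattering dimension. The usual route from this dimension to random samples goes through covering numbers (Alon et al. 1997; Rudelson and Vershynin 2006), and can lose a logarithm at every scale. We instead reveal random signs gradually and track a potential. This idea comes from the pinning lemma (Montanari 2008; Raghavendra and Tan 2012). We also use the counting argument of Elton (1983) and an $\ell_1$ version of the offset Rademacher complexity of Liang et al. (2015). A related duality for balancing weights appears in Hirshberg and Wager (2021).

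## 3. The Nyström estimator

Draw $\tilde X_1,\dots,\tilde X_m$ independently and uniformly from $X$. Let $\hat\mu_m$ be a point of the span of their features that is nearest to $\hat\mu$. In a Hilbert space this is the estimator of Chatalic et al. (2022).

Our upper bounds hold with much less freedom in the weights. For $\theta\in(0,1]$, let $\hat\mu_m^\theta$ be a point nearest to $\hat\mu$ in
$$\Big\{\sum_{j=1}^m\alpha_j\phi(\tilde X_j):\ \sum_j\alpha_j=1,\quad \frac{1-\theta}m\le\alpha_j\le\frac{1+\theta}m\Big\}.$$
Define
$$\mathrm{Unif}_m:=\sup_X\mathbf E\|\hat\mu-\hat\mu_m\|,\qquad \mathrm{Unif}_m^\theta:=\sup_X\mathbf E\|\hat\mu-\hat\mu_m^\theta\|.$$
Then $\mathrm{Opt}_m\le\mathrm{Unif}_m\le\mathrm{Unif}_m^\theta$.

**Computation** Both estimators solve convex programs in $m$ variables. These are quadratic programs for a kernel, and linear programs for finitely many test functions. We make no claim about running time in a general norm.

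## 4. Theoretical analysis

### 4.1. Setting and notations

**Assumption 4.1.** *The number $K:=\sup_x\|\phi(x)\|$ is finite.*

This is assumed throughout, and $\mathrm{Opt}_0=K$. We write $[m]=\{1,\dots,m\}$ and $\ell=\lfloor\log_2m\rfloor$. The letter $C$ denotes constants that depend only on their subscripts. We set $0\log(1/0)=0$.

For a list $v=(v_1,\dots,v_m)$ in $\mathcal B$, the hereditary discrepancy is
$$D(v):=\max_{I\subseteq[m]}\ \min\Big\{\Big\|\sum_{i\in I}\chi_iv_i\Big\|:\ \chi\in\{\pm1\}^I,\ \Big|\sum_{i\in I}\chi_i\Big|\le1\Big\}.$$
It measures how accurately every sublist can be halved. The set
$$F(v):=\{(u(v_1),\dots,u(v_m)):u\in\mathcal B^*,\ \|u\|\le1\}\subset\mathbb R^m$$
is compact, convex and symmetric, and $\|\sum_iw_iv_i\|=\max_{f\in F(v)}\langle w,f\rangle$. For independent uniform signs $\epsilon_i$ and $c\in(0,1]$, put
$$R_c(v):=\mathbf E\max_{f\in F(v)}\big[\langle\epsilon,f\rangle-c\|f\|_1\big]=\mathbf E\min_{\|w-\epsilon\|_\infty\le c}\Big\|\sum_iw_iv_i\Big\|.\tag{2}$$
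The equality is the minimax theorem. Thus $R_c$ is what remains of a random signed sum when each coefficient may be changed by $c$.

### 4.2. Error decomposition

**Lemma 4.1.** *Let $v_j=\phi(\tilde X_j)-\hat\mu$. For every dataset,*
$$\mathbf E\|\hat\mu-\hat\mu_m^\theta\|\le\frac5m\,\mathbf ER_{\theta/12}(v).$$

*Proof of Lemma 4.1:* Put $\eta=\theta/3$. By the minimax theorem,
$$Z:=\min_{\|w-1\|_\infty\le\eta}\Big\|\sum_jw_jv_j\Big\|=\sup_g\sum_j\big[g(\tilde X_j)-\eta|g(\tilde X_j)|\big],$$
where $g$ ranges over the functions $u(\phi(\cdot)-\hat\mu)$ with $\|u\|\le1$. For a minimizer $w$, the weights $w_j/\sum_iw_i$ are admissible and have error at most $3Z/(2m)$.

Let a bar denote the average over the dataset. Since $\bar g=0$,
$$g-\eta|g|=\Big[g-\bar g-\tfrac\eta4\big(|g|+\overline{|g|}\big)\Big]+\tfrac\eta2\Big[\overline{|g|}-|g|-\tfrac12\big(|g|+\overline{|g|}\big)\Big].$$
For any bounded family of pairs of functions $(h,r)$, and either choice of sign,
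$$\mathbf E\sup\sum_j\big[\pm(h(\tilde X_j)-\bar h)-r(\tilde X_j)-\bar r\big]\le2\,\mathbf E\sup\sum_j\big[\epsilon_jh(\tilde X_j)-r(\tilde X_j)\big].$$
To see this, replace the averages by an independent copy of the landmarks using Jensen's inequality, and swap the two copies at random. Apply this bound to both brackets, and use contraction (Lemma A.1) for the second. We obtain
$$\mathbf EZ\le2\,\mathbf ER_{\eta/4}(v)+\eta\,\mathbf ER_{1/2}(v)\le3\,\mathbf ER_{\theta/12}(v).\qquad\square$$

### 4.3. Main results

The first result compares uniform sampling with halving, on an individual dataset.

**Theorem 4.1.** *For every dataset, every $m\ge1$ and every $\theta\in(0,1]$,*
$$\mathbf E\|\hat\mu-\hat\mu_m^\theta\|\le\frac{C\log(m+1)}{\theta^2m}\Big(K+\mathbf E\,D\big(\phi(\tilde X_1),\dots,\phi(\tilde X_m)\big)\Big).$$

Halving $m$ points with discrepancy $D$ has error $D/m$. So a halving guarantee $D\ge K$ that holds for all sublists improves on uniform sampling by at most a factor $O(\log m)$. Theorem 5.1 shows that this factor occurs.

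The second result compares uniform sampling with all selection rules at once.

**Theorem 4.2.** *Let $b_j=2^j\,\mathrm{Opt}_{2^j-1}$ for $0\le j\le\ell$, and $b=\sum_jb_j$. Then*
$$\frac1{4m}\max_{1\le k\le m}k\,\mathrm{Opt}_k\ \le\ \mathrm{Unif}_m\ \le\ \mathrm{Unif}_m^\theta\ \le\ \frac{C_\theta}m\sum_{j=0}^\ell b_j\log\frac{eb}{b_j}.\tag{3}$$
*In particular,*
$$\frac1m\sum_{k=0}^{m-1}\mathrm{Opt}_k\ \ge\ \frac{\mathrm{Unif}_m^\theta}{C_\theta\log\log(16m)}.\tag{4}$$

At the statistical accuracy $n^{-1/2}$, this gives a transition at $\sqrt n$ landmarks.

**Corollary 4.1.** *Let $0<a<1$. Suppose that the embedding of every dataset of size $n$ can be approximated within $O(n^{-1/2})$ using $O(n^a)$ of its points and real weights. Choose $m$ of order*

- *$n^a$ if $a>1/2$;*
- *$\sqrt n\,\log n\,\log\log n$ if $a=1/2$;*
- *$\sqrt n$ if $a<1/2$.*

*Then $\mathrm{Unif}_m^\theta=O(n^{-1/2})$ for each fixed $\theta$. Conversely, unless all features are collinear, $\Omega(\sqrt n)$ uniform landmarks are needed to reach this accuracy on all datasets of size $n$.*

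Above $\sqrt n$, selection and unrestricted weights together cannot improve a polynomial rate, even by a logarithm. Below $\sqrt n$, selection is indispensable.

The corollary concerns guarantees that hold for all datasets. It is therefore compatible with the gains of leverage scores under assumptions on a particular distribution.

For $\hat\mu_m$, bounds with high probability follow by splitting the landmarks into $L\le m$ groups and applying Markov's inequality to each. The error exceeds $e\,\mathrm{Unif}_{\lfloor m/L\rfloor}$ with probability at most $e^{-L}$.

## 5. Application: uniform approximation of kernel means and other metrics

When a kernel mean embedding is evaluated as a function, as in kernel density estimation, the relevant error is the supremum norm.

**Theorem 5.1 (Gaussian kernel).** *Let $\mathcal X=\mathbb R^d$ and $\phi(x)=\exp(-|x-\cdot|^2/2)$, with the supremum norm on $\mathbb R^d$. For $m\ge2$,*
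$$\frac{\log m}{20\,m}\le\mathrm{Unif}_m\le\mathrm{Unif}_m^\theta\le C_{d,\theta}\,\frac{\log m}m.$$

For an independent sample from any distribution, the expected sampling error of $\hat\mu$ is at most $n^{-1/2}$, because the Hilbert norm dominates the supremum norm. Thus $\sqrt n\log n$ landmarks suffice here with no assumption on the distribution. Chatalic et al. (2022) obtain this size in the Hilbert norm under exponential spectral decay. The lower bound shows that the size cannot be reduced for worst-case compression. It also shows that Theorem 4.1 is sharp, since these features have hereditary discrepancy at most $C_d$.

Two classical rates of discrepancy theory are attained by reweighting alone, with no logarithmic loss.

**Theorem 5.2.** *Let $d\ge2$.*

1. *If the test functions are the indicators of halfspaces of $\mathbb R^d$, then $\mathrm{Unif}_m^\theta\le C_{d,\theta}\,m^{-1/2-1/(2d)}$.*
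2. *If $\phi$ is the identity on $[-1,1]^d$ with the maximum norm, then $\mathrm{Unif}_m^\theta\le C_\theta\sqrt d/m$. For $m\ge d$, also $\mathrm{Unif}_m\ge\sqrt d/(16m)$.*

The second statement gives the optimal accuracy with which a random subsample can be calibrated to $d$ bounded statistics simultaneously.

## 6. An extremal example

The average in (4) is the right quantity for every profile of optimal errors.

**Proposition 6.1.** *For every sequence $\varepsilon_0\ge\varepsilon_1\ge\dots\ge0$ there is a feature map with $\mathrm{Opt}_k\le\varepsilon_k$ for all $k$, and*
$$\mathrm{Unif}_m\ge\frac1{4m}\sum_{k=0}^{m-1}\varepsilon_k\qquad\text{for all }m\ge2.$$

*Proof of Proposition 6.1:* Let $\mathcal X=\{0,1,\dots\}$, and let $\phi(i)$ be $\varepsilon_i$ times the $i$-th basis vector of $\ell_1$. Selecting those points of $\{0,\dots,k-1\}$ that occur in a dataset leaves an error of at most $\varepsilon_k$. In the dataset $(0,\dots,m-1)$, uniform sampling misses each point with probability $(1-1/m)^m\ge1/4$. Missing $i$ adds $\varepsilon_i/m$ to the error. □

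## 7. Conclusion

For worst-case polynomial rates slower than $1/m$, uniform Nyström sampling is optimal among all ways of selecting landmarks from the data, in every norm. Against hereditary discrepancy, its largest possible loss has order $\log m$.

We do not know whether the factor $\log\log m$ in (4) is necessary. Removing it would match Proposition 6.1 for every profile. Our lower bounds do not cover landmarks placed outside the dataset.

## Structure of the Appendix

Appendix A fixes notation shared by the two main proofs. Appendix B proves Theorem 4.1. Appendix C proves Theorem 4.2 and its corollary. Appendix D treats the applications.

## A. Additional notations

Fix $v_1,\dots,v_m$, not all zero, and $c\in(0,1]$. Write $F=F(v)$. For each sign vector choose a maximizer $f=f(\epsilon)$ in (2), and put $A=\mathbf E\|f\|_1$.

Decompose $f_i=y_i+\epsilon_iz_i$, where $y_i$ and $z_i$ do not depend on $\epsilon_i$. They are the averages over $\epsilon_i$ of $f_i$ and $\epsilon_if_i$. Hence
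$$R_c(v)=\sum_i\mathbf Ez_i-cA,\qquad\sum_i\mathbf E(|y_i|+|z_i|)\le2A,\qquad|y_i|+|z_i|\le\|v_i\|.\tag{5}$$
The last bound holds because $y_i+z_i$ and $y_i-z_i$ are both values of $f_i$.

Since $F$ is convex and symmetric, the difference of two conditional expectations of $f$ lies in $2F$. Superscripts $\pm$ denote positive and negative parts.

We use the contraction principle (Ledoux and Talagrand 1991) in the following form.

**Lemma A.1.** *For a bounded set $S\subset\mathbb R^k$ and a bounded function $r$ on $S$,*
$$\mathbf E\sup_{x\in S}\Big[\sum_i\epsilon_i|x_i|+r(x)\Big]\le\mathbf E\sup_{x\in S}\Big[\sum_i\epsilon_ix_i+r(x)\Big].$$

*Proof of Lemma A.1:* Remove one absolute value at a time. Fix all signs but $\epsilon_i$, and let $G(x)$ collect the other terms. Twice the conditional expectation on the left is $\sup_{x,x'}[|x_i|-|x_i'|+G(x)+G(x')]$. Bound the first difference by $|x_i-x_i'|$. By symmetry in $x$ and $x'$, this absolute value can be dropped. □

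## B. Comparison with halving

The first lemma shows that elements of $2F$ cannot track random signs, even when the amplitudes have very different sizes. Write $D=D(v)$.

**Lemma B.1.** *For $J\subseteq[m]$, $h\in\mathbb R^J$ and any map $g:\{\pm1\}^J\to2F$,*
$$\frac12\sum_{i\in J}|h_i|\le2D+\mathbf E\sum_{i\in J}|g_i(\epsilon)-\epsilon_ih_i|.$$

*Proof of Lemma B.1:* Let $W=\{w\in[-1,1]^J:\|\sum_Jw_iv_i\|\le D\}$. For every $w\in W$,
$$\sum_J\epsilon_ih_iw_i\le\sum_Jg_iw_i+\sum_J|g_i-\epsilon_ih_i|\le2D+\sum_J|g_i-\epsilon_ih_i|.$$
By Lemma A.1,
$$\mathbf E\sup_{w\in W}\sum_J\epsilon_ih_iw_i\ge\mathbf E\sup_{w\in W}\sum_J\epsilon_i|h_i||w_i|.$$
On the right, take for $w$ an optimal coloring of $\{i\in J:\epsilon_i=1\}$, extended by zero. It belongs to $W$ and gives expectation $\frac12\sum_J|h_i|$. □

The second lemma is a standard entropy bound on the variation of a martingale (see Neyman 2013). Given a filtration, let $\mathbf E_t$ be the conditional expectation at time $t$, and $\Delta_t=\mathbf E_t-\mathbf E_{t-1}$.

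**Lemma B.2.** *If $0\le Y\le D$, then*
$$\sum_{t=1}^T\mathbf E|\Delta_tY|\le(\mathbf EY+D/m)\sqrt{2T\log(m+1)}.$$

*Proof of Lemma B.2:* The variables $Y_t=(\mathbf E_tY+D/m)/(\mathbf EY+D/m)$ are probability densities bounded by $m+1$. Pinsker's inequality and the martingale property give
$$(\mathbf E|Y_t-Y_{t-1}|)^2\le2\big(\mathbf EY_t\log Y_t-\mathbf EY_{t-1}\log Y_{t-1}\big).$$
The right sides sum to at most $2\log(m+1)$. Conclude by the Cauchy–Schwarz inequality. □

**Proposition B.1.** $R_c(v)\le Cc^{-2}D(v)\log(m+1)$.

*Proof of Proposition B.1:* Let $T=\lceil32c^{-2}\log(m+1)\rceil$. Give each index an independent uniform label in $[T]$, and let $J_t$ be the set of indices with label $t$. At time $0$ all labels are known. At time $t$ the signs in $J_t$ are revealed. For $i\in J_t$,
$$\Delta_tf_i-\epsilon_i\mathbf E_{t-1}z_i=\Delta_ty_i+\epsilon_i\Delta_tz_i.$$
Apply Lemma B.1 conditionally at time $t-1$, with $g=\Delta_tf$ and $h_i=\mathbf E_{t-1}z_i$. Taking expectations,
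$$\frac12\,\mathbf E\sum_{i\in J_t}z_i\le2D+\mathbf E\sum_{i\in J_t}\big(|\Delta_ty_i|+|\Delta_tz_i|\big).$$
Since $y_i$ and $z_i$ do not depend on $\epsilon_i$, their increments are independent of the label of $i$. Summing over $t$ therefore gives
$$\frac12\sum_i\mathbf Ez_i\le2DT+\frac1T\sum_{i=1}^m\sum_{t=1}^T\mathbf E\big(|\Delta_ty_i|+|\Delta_tz_i|\big).$$
The variables $y_i^\pm,z_i^\pm$ are bounded by $\|v_i\|\le D$. By Lemma B.2 and (5), the last term is at most
$$(2A+4D)\sqrt{2\log(m+1)/T}\le cA/2+cD.$$
Hence $R_c(v)\le4DT+2cD$. □

*Proof of Theorem 4.1:* Colorings are balanced, so subtracting $\hat\mu$ from all features increases their hereditary discrepancy by at most $K$. Combine Lemma 4.1 with Proposition B.1. □

## C. Comparison with arbitrary selection rules

### C.1. Generic bound

For $k\le m$ define
$$\tau_k(v):=\max_{|I|=k}\ \min_{w\in\mathbb R^I,\ \|w\|_1=1}\Big\|\sum_{i\in I}w_iv_i\Big\|,$$
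and set $\tau_k(v)=0$ for $k>m$. This sequence is nonincreasing. The next lemma replaces Lemma B.1, and follows Elton (1983).

**Lemma C.1.** *Let $J\subseteq[m]$ have $16r$ elements, and let $h_i\ge\sigma>4\tau_r(v)$ for $i\in J$. For any map $g:\{\pm1\}^J\to2F$, the set*
$$B(\epsilon)=\{i\in J:|g_i(\epsilon)-\epsilon_ih_i|>\sigma/2\}$$
*has expected size at least $|J|/32$.*

*Proof of Lemma C.1:* Fix $B\subseteq J$ with $|B|\le r$, and consider the sign vectors with $B(\epsilon)=B$. They cannot realize all patterns on an $r$-element set $I\subseteq J\setminus B$. Otherwise, for any $w\in\mathbb R^I$ with $\|w\|_1=1$, matching the signs of $w$ would give
$$2\Big\|\sum_Iw_iv_i\Big\|\ge\sum_Iw_ig_i(\epsilon)\ge\sigma/2,$$
contrary to $\tau_r(v)<\sigma/4$.

By the Sauer–Shelah lemma, these vectors have at most $\sum_{l\le r}\binom{16r}l\le(16e)^r$ restrictions to $J\setminus B$. There are at most $(16e)^r$ choices of $B$, and at most $2^r$ patterns on each. Therefore
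$$\Pr(|B(\epsilon)|\le r)\le\big(2(16e)^2\big)^r\,2^{-16r}\le2^{-4r},$$
and $\mathbf E|B(\epsilon)|\ge r/2$. □

**Proposition C.1.** *For any $\pi_0,\dots,\pi_\ell\ge0$ with sum at most one,*
$$R_c(v)\le C_c\sum_{j=0}^\ell2^j\tau_{2^j}(v)\log(e/\pi_j).$$

*Proof of Proposition C.1:* We reveal the signs adaptively, working at one scale at a time, and pay for each step with a concave potential. Write $\tau_k=\tau_k(v)$ and put
$$\beta=c/4,\qquad\delta=2^{-23}\beta^2,\qquad L=64/\delta.$$
The letter $s$ ranges over the scales $\tau_1,\tau_1/2,\tau_1/4,\dots$. Let $r_s$ be the least $r$ with $\tau_r<\beta s/8$, so that $2\le r_s\le m+1$. Put $\Lambda_s=sr_s$.

**The potential.** A state consists of a set $Q\subseteq[m]$ of hidden indices and fixed signs outside $Q$. Let $\mathbf E_Q$ average over the hidden signs. For $i\in Q$ define
$$p_i=\mathbf E_Q(y_i^+,y_i^-,z_i^+,z_i^-)\in\mathbb R_+^4,\qquad a_i=\|p_i\|_1,\qquad\gamma_i=\mathbf E_Qz_i-\beta a_i.$$
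By (5), $\gamma_i\le a_i\le\tau_1$. With $\psi_s(x)=sx/(s+x)$, let
$$V_s=\sum_{i\in Q}\sum_{l=1}^4\psi_s(p_{il}),\qquad\Xi=\sum_s\Lambda_s\log(1+V_s/\Lambda_s).$$
The series converges because $V_s\le4ms$. We claim that in every state
$$\sum_{i\in Q}\gamma_i\le L\,\Xi.\tag{6}$$

**One step.** We use induction on $|Q|$, the empty case being trivial. Suppose we choose a nonempty random set $J\subseteq Q$, independently of the hidden signs, and reveal its signs. Primes denote quantities in the new state. For $i\in Q\setminus J$, the conditional means of $p_i'$ and $\gamma_i'$ given $J$ are $p_i$ and $\gamma_i$. So (6) follows from the induction hypothesis if
$$\mathbf E\sum_{i\in J}\gamma_i\le L(\Xi-\mathbf E\Xi').\tag{7}$$

Comparing $\psi_s$ with its tangent at $p_{il}$ gives the identity
$$V_s-\mathbf EV_s'=\mathbf E\sum_{i\in J}\sum_l\psi_s(p_{il})+\mathbf E\sum_{i\in Q\setminus J}\sum_l\frac{s^2(p_{il}'-p_{il})^2}{(s+p_{il})^2(s+p_{il}')}\ \ge0.\tag{8}$$
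By concavity of the logarithm,
$$\Xi-\mathbf E\Xi'\ge\sum_s\frac{\Lambda_s}{\Lambda_s+V_s}(V_s-\mathbf EV_s').\tag{9}$$
If some $\gamma_i\le0$, then $J=\{i\}$ satisfies (7). From now on assume that all $\gamma_i$ are positive, and hence so are all $a_i$.

**Choice of the scale.** Let $I_s=\{i\in Q:s/2<a_i\le s\}$, and fix a scale $s$ that maximizes $\sqrt s\,|I_s|$. Each index of $I_s$ contributes at least $s/4$ to $V_s$. Also $\psi_s(x)\le\min(x,s)$. Thus
$$\frac{s|I_s|}4\le V_s\le4\sum_{s'}|I_{s'}|\min(s,s')\le4s|I_s|\sum_{q\in\mathbb Z}2^{-|q|/2}\le24s|I_s|.\tag{10}$$
We will choose $J\subseteq I_s$ such that
$$|J|\le32r_s\qquad\text{and}\qquad V_s-\mathbf EV_s'\ge\delta V_s.\tag{11}$$
This is enough. Indeed, (10) and (11) give $\sum_J\gamma_i\le s|J|\le32\min(\Lambda_s,V_s)$, while (9) gives $\Xi-\mathbf E\Xi'\ge\frac\delta2\min(\Lambda_s,V_s)$. Together these imply (7).

**Choice of the set.** If $|I_s|<32r_s$, take $J=I_s$. The first sum in (8) is at least $s|I_s|/4\ge V_s/96$, so (11) holds.

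Otherwise let $J$ be a uniform subset of $I_s$ of size $16r_s-1$. For the analysis, draw $i$ uniformly from $I_s\setminus J$ and put $\bar J=J\cup\{i\}$. Given $\bar J$, the index $i$ is uniform in $\bar J$. Apply Lemma C.1 on $\bar J$ with
$$g=\mathbf E_{Q\setminus\bar J}f-\mathbf E_Qf,\qquad h_k=\mathbf E_Qz_k,\qquad\sigma=\beta s/2.$$
Its hypotheses hold because $h_k>\beta a_k>\sigma>4\tau_{r_s}$. Since $y_i$ and $z_i$ do not depend on $\epsilon_i$,
$$g_i-\epsilon_ih_i=(\mathbf E_{Q\setminus J}-\mathbf E_Q)y_i+\epsilon_i(\mathbf E_{Q\setminus J}-\mathbf E_Q)z_i.$$
The absolute value of this expression is at most $\|p_i'-p_i\|_1$. So with probability at least $1/32$, some coordinate of $p_i$ moves by an amount $x>\beta s/16$. As $p_{il}\le s$, the corresponding term in the second sum of (8) is at least
$$\frac{x^2}{4(2s+x)}\ge\frac{\beta^2s}{3072}.$$
Since $|I_s\setminus J|\ge|I_s|/2$, we obtain from (10)
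$$V_s-\mathbf EV_s'\ge\frac{|I_s|}2\cdot\frac1{32}\cdot\frac{\beta^2s}{3072}\ge\delta V_s.$$
This proves (11), and therefore (6).

**Summation over scales.** In the state $Q=[m]$, (5) gives $V_s\le\sum_ia_i\le2A$. Hence (6) yields
$$\sum_i\mathbf Ez_i\le\frac{cA}2+L\sum_s\Lambda_s\log(1+2A/\Lambda_s).\tag{12}$$
Group the scales according to $j=\lfloor\log_2(r_s-1)\rfloor\in\{0,\dots,\ell\}$. In group $j$ we have $r_s\le2^{j+1}$ and $s\le8\tau_{2^j}/\beta$. Number the scales of this group in decreasing order by $q=0,1,\dots$. Then
$$\Lambda_s\le16\beta^{-1}\,2^{-q}\,2^j\tau_{2^j}.$$
We may assume $\pi_j>0$ for every nonempty group, since otherwise the claimed bound is infinite. Put $\eta_s=c\pi_j2^{-q}/(8L)\le1$. Then
$$\Lambda_s\log(1+2A/\Lambda_s)\le\Lambda_s\log(1/\eta_s)+2\eta_sA.$$
The terms $2\eta_sA$ contribute at most $cA/2$ to (12). The other terms contribute at most $C_c\sum_j2^j\tau_{2^j}\log(e/\pi_j)$. Subtract $cA$ and use (5). □

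Now let $\tau_k(\phi)$ be the supremum of $\tau_k(\phi(x_1),\dots,\phi(x_k))$ over all $x_1,\dots,x_k\in\mathcal X$.

**Lemma C.2.** *For $\pi_j$ as in Proposition C.1,*
$$\mathrm{Unif}_m^\theta\le\frac{C_\theta}m\sum_{j=0}^\ell2^j\tau_{2^j}(\phi)\log(e/\pi_j).$$

*Proof of Lemma C.2:* Let $v$ be the centered list of Lemma 4.1. Then $\tau_1(v)\le2K=2\tau_1(\phi)$.

We also have $\tau_{2k}(v)\le\tau_k(\phi)$. To see this, split any $2k$ indices into two halves. On each half take a coefficient vector of unit $\ell_1$ norm whose combination of uncentered features has norm at most $\tau_k(\phi)$. Call these vectors $w$ and $w'$. Choose $\lambda,\lambda'$ with $|\lambda|+|\lambda'|=1$ such that the entries of $\lambda w+\lambda'w'$ sum to zero. This vector has unit $\ell_1$ norm, and centering does not change its combination.

Apply Proposition C.1 with the numbers $\pi_{\max(j-1,0)}/2$, and then Lemma 4.1. □

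### C.2. Proof of Theorem 4.2

*Proof of Theorem 4.2:* Regard any $2k$ points as a dataset. Its best approximation from $k$ landmarks leaves a residual in which at least $k$ coefficients equal $1/(2k)$. Hence $\tau_{2k}(\phi)\le2\,\mathrm{Opt}_k$. Together with $\tau_1(\phi)=\mathrm{Opt}_0$, this gives
$$2^j\tau_{2^j}(\phi)\le4\,b_{\max(j-1,0)}.$$
Lemma C.2 with $\pi_j=b_{\max(j-1,0)}/(2b)$ proves the upper bound in (3).

Since $\mathrm{Opt}_k$ is nonincreasing, $b\le2\sum_{k<m}\mathrm{Opt}_k$. The entropy of the probability vector $(b_j/b)_j$ is at most $\log(\ell+1)$. This proves (4).

For the lower bound, let $1\le k\le m$. Let $X$ have size $n$ and optimal $k$-landmark error $\varepsilon$. Form a dataset from $k$ copies of $X$ and $(2m-k)n$ further copies of $X_1$. Its embedding is $q\hat\mu+(1-q)\phi(X_1)$, where $q=k/(2m)$.

By Markov's inequality, with probability at least $1/2$, at most $k-1$ landmarks come from the copies of $X$. On this event the landmark features and $\phi(X_1)$ span a space generated by at most $k$ features of $X$. The distance from the new embedding to this space is at least $q\varepsilon$. Thus $\mathrm{Unif}_m\ge k\varepsilon/(4m)$, and we take the supremum over $X$. □

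*Proof of Corollary 4.1:* Let $k=\lceil C_0n^a\rceil$ bound the number of landmarks in the hypothesis. For large $n$ we have $2k\le n$. Given any $2k$ points, form a dataset of size $n$ by repeating each at least $\lfloor n/(2k)\rfloor\ge n/(4k)$ times. Any $k$ landmarks leave residual coefficients of $\ell_1$ norm at least $1/4$, so $\tau_{2k}(\phi)=O(n^{-1/2})$. By monotonicity, $\tau_k(\phi)=O(k^{-1/(2a)})$ for all $k$.

Now apply Lemma C.2.

- If $a>1/2$, take $\pi_j=2^{j-\ell-1}$. This gives $\mathrm{Unif}_m^\theta=O(m^{-1/(2a)})$.
- If $a=1/2$, take $\pi_j=1/(\ell+1)$. This gives $O(\log m\,\log\log m/m)$.
- If $a<1/2$, take $\pi_j=2^{-j-1}$. This gives $O(1/m)$.

For the converse, take linearly independent $\phi(x)$ and $\phi(x')$, and let $2\le m\le n$. Use $\lceil n/(2m)\rceil$ copies of $x$ and fill the dataset with $x'$. The proportion of $x$ lies in $[1/(2m),1/m]$, so $x$ is missed with probability at least $1/4$. The expected error is therefore at least $\operatorname{dist}(\phi(x),\mathbb R\phi(x'))/(8m)$. □

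## D. Proofs for the applications

*Proof of Theorem 5.1:* Tai (2022) showed that Gaussian features have bounded discrepancy in fixed dimension. We give a short proof of the balanced version needed here, using the rounding argument of Beck and Fiala (1981).

Let $g_1=1,g_2,g_3,\dots$ be functions bounded by one on a finite list of points. Start with all coefficients equal to zero. While $q\ge2$ coefficients lie in $(-1,1)$, move them in a direction that preserves the weighted sums of $g_1,\dots,g_{q-1}$, until one reaches $\pm1$. Round the last coefficient if necessary. The sum for $g_r$ stays zero until at most $r$ coefficients remain fractional, so its final absolute value is less than $2r$. For $r=1$, this says that the coloring is balanced.

Apply this procedure separately in each cube $z+[0,1)^d$, $z\in\mathbb Z^d$. Write $x=z+u$, and take for $g_2,g_3,\dots$ the functions $u^\nu e^{-|u|^2/2}$, $\nu\in\mathbb N^d$, in order of increasing degree. The index of $\nu$ is at most $1+(|\nu|+1)^d\le C_d2^{|\nu|}$. Since
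$$e^{-|x-y|^2/2}=e^{-|y-z|^2/2}\sum_\nu\frac{(y-z)^\nu}{\nu!}\,u^\nu e^{-|u|^2/2},$$
the signed sum over this cube, evaluated at $y$, is at most $C_d\exp(-|y-z|^2/2+2\|y-z\|_1)$ in absolute value. The sum of these bounds over $z$ is bounded uniformly in $y$. Reversing all signs in suitable cubes makes the whole coloring balanced. Thus $D\le C_d$ for every list, and Theorem 4.1 gives the upper bound.

For the lower bound, let $q=\lceil4m/\log m\rceil\le5m/\log m$. Take a dataset of $q$ points so far apart that the off-diagonal row sums of their kernel matrix are at most $1/2$. Evaluating at a point with the largest coefficient shows that
$$\Big\|\sum_iw_i\phi(X_i)\Big\|\ge\tfrac12\max_i|w_i|.$$
If some point is missed, the error is therefore at least $1/(2q)$, whatever the weights.

The number $N$ of missed points satisfies $\mathbf EN\ge qe^{-2m/q}\ge q/\sqrt m\ge1$. The events of missing two distinct points are negatively correlated, so $\mathbf EN^2\le\mathbf EN+(\mathbf EN)^2$. Hence $\Pr(N\ge1)\ge1/2$, and the expected error is at least $1/(4q)$. □

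*Proof of Theorem 5.2:* If every $k$ features have a signed sum of norm at most $M$, then $k\,\tau_k(\phi)\le M$.

1. Matoušek (1995) proved that any $k$ points of $\mathbb R^d$ have a coloring with halfspace discrepancy at most $C_dk^{1/2-1/(2d)}$. A list with a repeated point contributes zero to $\tau_k(\phi)$. Apply Lemma C.2 with $\pi_j=2^{j-\ell-1}$.

2. By Spencer (1985), any $k\le d$ vectors of $[-1,1]^d$ have a signed sum of maximum norm at most $C\sqrt{k\log(2d/k)}$. For $k>d$, linear dependence gives $\tau_k(\phi)=0$. Take $\pi_j=2^j/(2d)$ when $2^j\le d$, and $\pi_j=0$ otherwise. The sum in Lemma C.2 is then at most
$$C\sum_{2^j\le d}2^{j/2}\log^{3/2}(2ed/2^j)\le C\sqrt d.$$

For the lower bound in the second part, let $d'\in(d/2,d]$ be a power of two. Use as dataset the rows of a Hadamard matrix of order $d'$, padded with zeros. A combination with coefficients $w$ has maximum norm at least $\|w\|_2$. Hence $\mathrm{Opt}_{d'/2}\ge(2d')^{-1/2}$, and (3) gives $\mathrm{Unif}_m\ge\sqrt d/(16m)$. □
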